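# Uniform Error Bounds for Strongly Monotone Set-Valued Vector Quasi Variational Inequalities: A Chord Condition and Its Necessity under Local Uniqueness

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta and Mehra obtained error bounds for set-valued vector quasi variational inequalities when the union of the operators is strongly monotone and the constraint map is fixed point symmetric or locally $\alpha$-Hölder with $\alpha>2$. We replace both assumptions on the constraint map by one quadratic condition along chords. At fixed points this condition is also necessary for their estimate to hold uniformly in the operators.

We then require only that each operator separately be upper semicontinuous and strongly monotone. For a constraint map with a closed set of fixed points, the chord condition between fixed points and a tangency condition yield a local error bound at every fixed point. The bound has an optimal constant and proves that a solution exists. It holds when the ratio of the size of the operators to their modulus is below an explicit threshold. Conversely, under a local uniqueness property, a uniform error bound for the regularized gap function forces both conditions, with the same threshold. When the constraint map is a Hausdorff contraction, the chord condition alone is necessary and sufficient.

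## Keywords

Set-Valued Vector Quasi Variational Inequality, Regularized Gap Function, Error Bound, Hölder Map, Fixed Point Symmetric Map, Positive Reach

## 1. Introduction

Let $K:\mathbb R^n\rightrightarrows\mathbb R^n$ have closed convex values, and let $F_1,\dots,F_m:\mathbb R^n\rightrightarrows\mathbb R^n$ have nonempty convex compact values. Write
$$\mathcal K=\{x\mid x\in K(x)\},\qquad F^u(x)=\bigcup_{i=1}^mF_i(x).$$
The *set-valued vector quasi variational inequality* (SVQVI) asks for $x^*\in\mathcal K$ and $f_i^*\in F_i(x^*)$ such that
$$\big(\langle f_1^*,u-x^*\rangle,\dots,\langle f_m^*,u-x^*\rangle\big)\notin-\operatorname{int}\mathbb R^m_+,\qquad\forall u\in K(x^*).$$
Its solution set is denoted by $\mathrm{Sol}$. For $\theta\in(0,\infty]$, consider
$$g_\theta(x)=\inf_{f_i\in F_i(x)}\ \sup_{u\in K(x)}\ \min_{1\le i\le m}\Big(\langle f_i,x-u\rangle-\frac1{2\theta}\|x-u\|^2\Big).$$
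This is the regularized gap function if $\theta<\infty$ and the classical one if $\theta=\infty$. Throughout, $B(x,\rho)$ is a closed ball and $d(x,S)$ is the distance to a set, with $d(x,\emptyset)=\infty$.

When $m=1$ the problem is a quasi variational inequality (QVI). Aussel *et al.* [1] derived error bounds for it using fixed point symmetric and locally Hölder constraint maps. When $K$ is constant it is a vector variational inequality, for which error bounds were given by Li and Mastroeni [2] and Charitha *et al.* [3].

Gupta and Mehra [4] treated the general problem. Given a solution $x^*$, they proved
$$c\,\|x-x^*\|^2\le g_\theta(x),\qquad x\in K(x^*),\tag{1}$$
for large $\theta$, assuming that $F^u$ is strongly monotone with modulus $\mu$. The map $K$ must be fixed point symmetric (Theorems 4.2 and 4.4 there), or locally $\alpha$-Hölder at $x^*$ with $\alpha>2$, in which case the bound is local (Theorem 5.1 there). The constant $c$ depends on the operators only through $\mu$ and a bound $M$ on their size. We call such an estimate *uniform*. Uniformity matters for set-valued operators, which have no Lipschitz constant in general.

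Other results for QVIs use more regular data. Lipschitz operators and a smallness condition on the projections onto $K(x)$ are used in [5] [6], and Wachsmuth [7] found the sharp smallness conditions for uniqueness with moving sets. Bigi and Passacantando [8] treated smooth quasi-equilibria, and Chang *et al.* [9] treated vector inverse QVIs. Recently, Jardim *et al.* [10] used calmness assumptions to compensate for the lack of monotonicity of the moving normal cone. To our knowledge, the constraint maps that admit uniform error bounds have not been characterized.

In this paper we study this question through the *chord condition*
$$d\big(x+t(y-x),K(x)\big)\le t\kappa\|x-y\|^2,\tag{2}$$
where $t\in(0,1]$ is fixed. We prove the following.

1) Condition (2) with $y=x^*$ and $\kappa M<\mu$ gives (1) at $x\in\mathcal K$ for every $\theta$. A condition of this form is also necessary for uniformity. We recover the three theorems of [4], and we show that the least possible Hölder exponent is $2$.

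2) Suppose that $\mathcal K$ is closed, that (2) holds for nearby $x,y\in\mathcal K$, and that $K$ is tangent to $\mathcal K$. If $2\kappa M<\mu$, then $g_\theta$ gives a local bound for $d(x,\mathrm{Sol})^2$ at every $x\in\mathcal K$, with an optimal constant. Each $F_i$ need only be upper semicontinuous and strongly monotone by itself. No solution is assumed to exist, and the restriction $x\in K(x^*)$ disappears.

3) Our main result is the converse of 2) for $\theta<\infty$. Under a local uniqueness property, which cannot be omitted, a uniform error bound forces tangency and (2), and the threshold $2\kappa M<\mu$ is exact. The set $\mathcal K$ is assumed closed, but $K$ need not be continuous. We do not decide the borderline case $2\kappa M=\mu$.

The conditions in 2) make $\mathcal K$ a set of positive reach, that is, a uniformly prox-regular set [11] [12]. Thus 2) is related to nonconvex variational inequalities [13], and to Antipin's reduction of symmetric coupled constraints [14]. The main difficulty in 3) is that this regularity has to be deduced from the error bound. The coderivative criterion for monotonicity in [15] cannot be used for this, since it presupposes hypomonotonicity.

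The paper is organized as follows. Section 2 contains the scalarization and constructs test operators. Section 3 treats estimate (1). Section 4 proves the error bound for separately monotone operators, and Section 5 proves the converse. Section 6 applies the results to contractions and smooth constraints.

## 2. Scalarization and Test Maps

For $\lambda$ in the unit simplex $\Lambda\subset\mathbb R^m$, put $F_\lambda=\sum_i\lambda_iF_i$. Define
$$h_\theta(x,f)=\sup_{u\in K(x)}\Big(\langle f,x-u\rangle-\frac1{2\theta}\|x-u\|^2\Big),\qquad D_t(x,y)=d\big(x+t(y-x),K(x)\big),$$
$$N(x)=\{v\mid\langle v,u-x\rangle\le0\ \ \forall u\in K(x)\},\qquad x\in\mathcal K.$$
If $x\in\mathcal K$ and $-f\in N(x)$ for some $f\in F_\lambda(x)$, then $x\in\mathrm{Sol}$. For $m=1$ this is the definition of a solution. The next lemma is the usual minimax scalarization; compare [2] [3].

**Lemma 2.1.** Let $K(x)\neq\emptyset$. There exist $\lambda\in\Lambda$ and $f\in F_\lambda(x)$ such that $g_\theta(x)=h_\theta(x,f)$. Moreover, if $x\in\mathcal K$ and $\theta<\infty$, then
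$$h_\theta(x,f)\le\tfrac\theta2\|f+v\|^2,\qquad\forall f\in\mathbb R^n,\ v\in N(x).\tag{3}$$

**Proof.** For fixed $f_1,\dots,f_m$, the minimum over $i$ in $g_\theta$ equals a minimum over $\lambda\in\Lambda$. The resulting function is continuous, affine in $\lambda$ and concave in $u$, and $\Lambda$ is compact. By the minimax theorem, $g_\theta(x)$ is the infimum of $h_\theta(x,\cdot)$ over the compact set $\bigcup_\lambda F_\lambda(x)$. It is attained by lower semicontinuity. Inequality (3) follows from $\langle f,x-u\rangle\le\langle f+v,x-u\rangle$ for $u\in K(x)$. ∎

**Definition 2.1.** Let $\mu,M,\rho>0$ satisfy $M_0:=M-\mu\rho>0$. The family $F_1,\dots,F_m$ is *$(\mu,M,\rho)$-admissible at $x$* if, for each $i$,

1) $F_i$ is upper semicontinuous;

2) $\langle f-f',u-u'\rangle\ge\mu\|u-u'\|^2$ for all $u,u'\in\mathbb R^n$, $f\in F_i(u)$ and $f'\in F_i(u')$;

3) $\|f\|\le M$ for all $u\in B(x,\rho)$ and $f\in F_i(u)$.

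A *test map* is a single-valued Lipschitz map satisfying 2), regarded as a family with $m=1$.

Conditions 2) and 3) already force $M\ge\mu\rho$, so the requirement $M_0>0$ excludes only the case of equality.

To construct test maps we use the theorem of Debrunner and Flor [16]. It states that if $C\subset\mathbb R^n$ is nonempty, convex and compact, $T\subset\mathbb R^n\times C$ is monotone, and $\phi:C\to\mathbb R^n$ is continuous, then $T\cup\{(\phi(w),w)\}$ is monotone for some $w\in C$.

**Lemma 2.2.** Let $\varepsilon>0$, and let $S\subset\mathbb R^n\times B(0,M_1)$ satisfy
$$\langle u-u',w-w'\rangle\ge\varepsilon\|w-w'\|^2,\qquad\forall(u,w),(u',w')\in S.\tag{4}$$
Then $S$ is contained in the graph of a monotone Lipschitz map $G:\mathbb R^n\to B(0,M_1)$.

**Proof.** The set $\{(u-\varepsilon w,w)\mid(u,w)\in S\}$ is monotone. Enlarge it to a set $T$ that is maximal among the monotone subsets of $\mathbb R^n\times B(0,M_1)$. Given $u$, the theorem above with $\phi(w)=u-\varepsilon w$ provides $w$ such that $(u-\varepsilon w,w)\in T$. Any two such pairs $(u,w)$ satisfy (4). Hence $w=G(u)$ is unique, and $G$ is monotone, is Lipschitz with constant $1/\varepsilon$, and extends $S$. ∎

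**Lemma 2.3.** Let $x\in\mathcal K$, $y\in\mathbb R^n$, $r=\|x-y\|$, $t\in(0,1]$ and $\kappa>0$. If $D_t(x,y)>t\kappa r^2$, then there is a test map $F$ with
$$F(y)=0,\qquad\|F(u)\|\le\frac\mu\kappa+\mu\|u-y\|\quad\forall u,\qquad g_\theta(x)<t\mu r^2\quad\forall\theta\in(0,\infty].$$

**Proof.** Put $D=D_t(x,y)$. Let $e$ be the unit vector pointing to $x+t(y-x)$ from its projection onto $K(x)$, and put $a=\langle e,y-x\rangle$. Then
$$\langle e,u-x\rangle\le ta-D,\qquad\forall u\in K(x).$$
Taking $u=x$ gives $a\ge D/t>\kappa r^2$. Choose $\gamma>\mu r^2/a$ so close to $\mu r^2/a$ that
$$\gamma\le\mu/\kappa,\qquad\gamma(ta-D)<t\mu r^2.$$
The vector $w=-\gamma e+\mu(y-x)$ satisfies
$$\langle w,x-y\rangle=\gamma a-\mu r^2>0,\qquad\|w\|^2=\gamma^2-2\gamma\mu a+\mu^2r^2\le\gamma^2.$$
Apply Lemma 2.2 to $S=\{(y,0),(x,w)\}$ with $M_1=\gamma$, and put $F(u)=\mu(u-y)+G(u)$. The first two assertions are immediate. Since $F(x)=-\gamma e$, we also have $g_\theta(x)\le\gamma(ta-D)<t\mu r^2$. ∎

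## 3. Error Bounds at a Given Solution

### 3.1. A Sufficient Condition

For $\nu>0$ and $t\in(0,1]$, define the positive number
$$c_\theta(\nu,t)=\max_{0\le s\le t}\Big(\nu s-\frac{s^2}{2\theta}\Big)=\begin{cases}\theta\nu^2/2,&\theta\nu\le t,\\ t\nu-t^2/(2\theta),&\theta\nu>t.\end{cases}$$

**Lemma 3.1.** Let $x\in\mathcal K$, $r=\|x-y\|$, $\kappa\ge0$ and $D_t(x,y)\le t\kappa r^2$. If $\|f\|\le M$ and $\langle f,x-y\rangle\ge\beta r^2$ with $\beta>\kappa M$, then
$$h_\theta(x,f)\ge c_\theta(\beta-\kappa M,t)\,r^2.$$

**Proof.** The function $s\mapsto D_s(x,y)$ is convex and vanishes at $0$. So $D_s(x,y)\le s\kappa r^2$ for $0\le s\le t$. Let $u$ be the projection of $x+s(y-x)$ onto $K(x)$. Then $\langle f,x-u\rangle\ge s(\beta-\kappa M)r^2$. Also $\|x-u\|\le sr$, because the projection is nonexpansive and fixes $x$. Insert $u$ in the definition of $h_\theta$ and maximize over $s$. ∎

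**Theorem 3.1.** Let $x^*\in\mathrm{Sol}$, $x\in K(x^*)$, $r=\|x-x^*\|$ and $\theta\in(0,\infty]$. Assume that

1) $\langle f-f^*,x-x^*\rangle\ge\mu r^2$ for all $f\in F^u(x)$ and $f^*\in F^u(x^*)$;

2) $\|f\|\le M$ for all $f\in F^u(x)$;

3) $D_t(x,x^*)\le t\kappa r^2$, where $t\in(0,1]$, $\kappa\ge0$ and $\kappa M<\mu$.

If $x\in\mathcal K$, then
$$g_\theta(x)\ge c_\theta(\mu-\kappa M,t)\,r^2.\tag{5}$$
If $t=1$, then, whether or not $x\in\mathcal K$,
$$g_\theta(x)\ge\Big(\mu-\kappa M-\frac{(1+\kappa r)^2}{2\theta}\Big)r^2.\tag{6}$$

**Proof.** Since $x\in K(x^*)$, some $f^*\in F^u(x^*)$ satisfies $\langle f^*,x-x^*\rangle\ge0$. By 1), $\langle f,x-x^*\rangle\ge\mu r^2$ for all $f\in F^u(x)$. This inequality and 2) pass to convex combinations, and hence to the vector $f$ of Lemma 2.1. Lemma 3.1 gives (5).

For (6), let $u$ be the projection of $x^*$ onto $K(x)$. Then $\langle f,x-u\rangle\ge(\mu-\kappa M)r^2$ and $\|x-u\|\le r+\kappa r^2$. ∎

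**Remark 3.1.** The map $K$ is *fixed point symmetric* if $y\in\mathcal K$ and $x\in K(y)$ imply $y\in K(x)$. In that case 3) holds with $t=1$ and $\kappa=0$, and (6) is the estimate of Theorems 4.2 and 4.4 of [4].

The map $K$ is *locally $\alpha$-Hölder at $x^*$* if
$$K(x^*)\cap B(x^*,\delta)\subset K(x)+B(0,L\|x-x^*\|^\alpha),\qquad\forall x\in B(x^*,\delta).$$
For $\alpha\ge2$ and $\delta<1$, this gives 3) with $t=1$, $\kappa=L\delta^{\alpha-2}$ and $\kappa r\le L$. Thus (6) contains Theorem 5.1 of [4] and extends it to $\alpha=2$.

Estimate (5) needs no lower bound on $\theta$. For ordinary variational inequalities, error bounds for all regularization parameters appear in [17].

### 3.2. The Converse

**Theorem 3.2.** Let $x^*\in\mathcal K$, $x\in\mathcal K\cap K(x^*)$, $\theta\in(0,\infty]$ and $c>0$. Suppose that $g_\theta(x)\ge c\|x-x^*\|^2$ for every test map that is $(\mu,M,\rho)$-admissible at $x^*$ and has $x^*$ as a solution. Then
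$$D_t(x,x^*)\le t\,\frac{\mu}{M-\mu\rho}\,\|x-x^*\|^2,\qquad t=\min\{1,c/\mu\}.$$

**Proof.** Otherwise, apply Lemma 2.3 with $y=x^*$ and $\kappa=\mu/M_0$. The resulting test map vanishes at $x^*$ and is bounded by $M_0+\mu\rho=M$ on $B(x^*,\rho)$. It satisfies $g_\theta(x)<c\|x-x^*\|^2$, a contradiction. ∎

As $\rho\to0$, this value of $\kappa$ tends to the threshold $\mu/M$ of Theorem 3.1.

**Remark 3.2.** The Hölder exponent cannot be lowered below $2$. For $a>0$, let $F(x)=\mu x+(0,a)$ and
$$K(x)=\{u\in\mathbb R^2_+\mid\mu x_1^+(u_1-x_1^+)+au_2\ge0\},\qquad x_1^+=\max\{x_1,0\}.$$
If $u\in K(0)=\mathbb R^2_+$, then $u+(0,\mu(x_1^+)^2/a)\in K(x)$. So $K$ is $2$-Hölder at $0$ with $L=\mu/\|F(0)\|$. For each $\alpha<2$, it is $\alpha$-Hölder there with arbitrarily small $L$ once $\delta$ is small. Yet every point $(r,0)$ with $r\ge0$ is a solution, so (1) fails at $x^*=0$.

## 4. Substitution of the "Strongly Monotone Union" Assumption

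From now on, $\mathcal K$ is assumed nonempty and closed.

**Remark 4.1.** If the $F_i$ are upper semicontinuous and $F^u$ is monotone near $x$, then $F_1(x)=\dots=F_m(x)$. Indeed, let $f\in F_j(x)$, $e\in\mathbb R^n$ and $f_s\in F_i(x+se)$. Then $\langle f_s-f,e\rangle\ge0$ for small $s>0$. Letting $s\to0$ gives $\langle f,e\rangle\le\max_{f'\in F_i(x)}\langle f',e\rangle$ for all $e$, so $f\in F_i(x)$. To allow distinct upper semicontinuous criteria, we must therefore drop the assumption on $F^u$.

**Definition 4.1.** Fix $\theta$. The map $K$ has a *uniform error bound for $(\mu,M,\rho)$* if there is $c>0$ such that
$$c\,\min\{d(x,\mathrm{Sol}),\rho\}^2\le g_\theta(x)\tag{7}$$
for every $x\in\mathcal K$, every $m$, and every family that is $(\mu,M,\rho)$-admissible at $x$.

In particular, $g_\theta(x)<c\rho^2$ then implies that a solution exists.

**Definition 4.2.** Let $\kappa\ge0$. The map $K$ satisfies the *chord condition* $(\mathrm H_\kappa)$ if there are $t\in(0,1]$ and $\delta>0$ such that
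$$D_t(x,y)\le t\kappa\|x-y\|^2,\qquad\forall x,y\in\mathcal K,\ \|x-y\|\le\delta.$$
It satisfies the *tangency condition* (T) if $z-y\in N(y)$ whenever $y$ is a nearest point of $\mathcal K$ to $z$.

Condition (T) holds, for instance, if $K(y)-y$ lies in the tangent cone of $\mathcal K$ at $y$ for every $y\in\mathcal K$. Both conditions involve $K$ only at its fixed points.

Testing $v\in N(y)$ against the projection of $y+t(x-y)$ onto $K(y)$, we see that $(\mathrm H_\kappa)$ implies
$$\langle v,x-y\rangle\le\kappa\|v\|\,\|x-y\|^2,\qquad x,y\in\mathcal K,\ \|x-y\|\le\delta,\ v\in N(y).\tag{8}$$

**Theorem 4.1.** Let $\theta\in(0,\infty]$. Assume that

1) $K$ satisfies (T), and $(\mathrm H_\kappa)$ with constants $t$ and $\delta$;

2) $2\kappa M<\mu$, $\mu\rho<M$ and $\rho\le\delta/2$.

Then $K$ has a uniform error bound for $(\mu,M,\rho)$ with
$$c=c_\theta(\mu-2\kappa M,t).$$
If $m=1$ and the operator is admissible at $x$, there is at most one solution in $B(x,\rho)$.

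**Proof.** Let the family be admissible at $x\in\mathcal K$. We may assume that $\rho_1:=\sqrt{g_\theta(x)/c}<\rho$. Fix $\rho_2\in(\rho_1,\rho)$, and take $\lambda$ and $f\in F_\lambda(x)$ from Lemma 2.1. The map $F_\lambda$ has convex compact values and is itself admissible at $x$. Note that 2) gives $2\kappa\rho<1$.

Let $y,y'$ be nearest points of $\mathcal K$ to some $z\in B(x,\rho)$. Then $\|z-y\|\le\rho$ and $\|y-y'\|\le2\rho\le\delta$. By (T) and (8),
$$\tfrac12\|y-y'\|^2=\langle z-y,y'-y\rangle\le\kappa\rho\|y-y'\|^2,$$
so $y=y'$. The nearest point map $P:B(x,\rho)\to\mathcal K\cap B(x,2\rho)$ is therefore single-valued. Its graph is compact, so it is continuous. Let $M'$ be a bound for $F_\lambda$ on $B(x,2\rho)$.

For $\tau>0$, consider the normal map (compare [18])
$$\Phi(z)=F_\lambda(Pz)+\tau^{-1}(z-Pz),\qquad z\in B(x,\rho_2).$$
It is upper semicontinuous with nonempty convex compact values. By Kakutani's theorem, its variational inequality over $B(x,\rho_2)$ has a solution $z$. Thus, with $y=Pz$, there are $f'\in F_\lambda(y)$ and $a\ge0$ such that
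$$f'+\tau^{-1}(z-y)+a(z-x)=0,\qquad a=0\ \text{ if }\|z-x\|<\rho_2.$$
Put $v=(\tau^{-1}+a)(z-y)$ and $r=\|x-y\|\le2\rho$. Then $v\in N(y)$ by (T), and $f'=a(x-y)-v$. In particular $\|v\|\le\|f'\|+ar$, so (8) gives
$$\langle f',x-y\rangle\ge a(1-\kappa r)r^2-\kappa\|f'\|r^2.\tag{9}$$
It follows that $ar\le2M'/(1-2\kappa\rho)$. Hence $\|v\|$ is bounded independently of $\tau$. Since $\|z-y\|\le\tau\|v\|$, we can choose $\tau$ so small that
$$\|z-y\|<\min\{\rho-\rho_2,\ \rho_2-\rho_1\}.$$

Now $y\in B(x,\rho)$, so $\|f'\|\le M$. By (9) and strong monotonicity,
$$\langle f,x-y\rangle\ge(\mu-\kappa M)r^2.$$
Lemma 3.1 yields $g_\theta(x)\ge cr^2$, that is, $r\le\rho_1$. Consequently $\|z-x\|<\rho_2$, so $a=0$ and $-f'=v\in N(y)$. Thus $y\in\mathrm{Sol}$, which proves (7).

Finally, if $m=1$ and $y,y'\in B(x,\rho)$ are solutions, then strong monotonicity and (8) give $\mu\|y-y'\|^2\le2\kappa M\|y-y'\|^2$. Hence $y=y'$. ∎

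**Remark 4.2.** For all values of $\mu,M,\kappa,t,\theta$ allowed in Theorem 4.1, no larger constant $c$ works for all such $K$ and all small $\rho$.

To see this, let $\mathcal K=\{x_r=(r,-\kappa r^2)\mid r\ge0\}$. Put $K(x)=\{0\}$ off $\mathcal K$, and
$$K(x_r)=\{x_r+t(s-r)(1,-2\kappa r)\mid s\ge0\}.$$
Then (T) holds, and $D_t(x_r,x_s)\le t\kappa(s-r)^2$ gives $(\mathrm H_\kappa)$. Take $F(x)=\mu x+(0,a)$ with $0<a<M$. This map is admissible at $x_r$ for small $r$ and $\rho$. Since
$$\langle F(x_r),(1,-2\kappa r)\rangle=r(\mu-2\kappa a+2\mu\kappa^2r^2),$$
the only solution is $0$. For $r>0$,
$$g_\theta(x_r)=r^2\max_{s\le t}\Big(s(\mu-2\kappa a+2\mu\kappa^2r^2)-\frac{s^2(1+4\kappa^2r^2)}{2\theta}\Big).$$
Thus $g_\theta(x_r)/\|x_r\|^2\to c_\theta(\mu-2\kappa a,t)$ as $r\to0$. Now let $a\to M$.

## 5. Necessity of the Chord Condition

For $K(x)=\{x\}$, every point solves every problem. So (7) holds although the chord condition fails. A converse of Theorem 4.1 must therefore use some part of its uniqueness assertion, and the following part is enough.

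**Definition 5.1.** The map $K$ has the *local uniqueness property* (U) if there is $r_0>0$ such that
$$x-y\notin N(y)\qquad\text{whenever }x,y\in\mathcal K,\ 0<\|x-y\|<r_0.$$

Equivalently, for each $x\in\mathcal K$, the QVI with operator $u\mapsto u-x$ has no solution other than $x$ at distance less than $r_0$ from $x$. By (8), $(\mathrm H_\kappa)$ implies (U).

**Theorem 5.1.** Let $\theta<\infty$ and $M_0=M-\mu\rho>0$. Assume that

1) $\mathcal K$ is closed and $K$ has property (U);

2) for some $c>0$, inequality (7) holds for every $x\in\mathcal K$ and every test map that is $(\mu,M,\rho)$-admissible at $x$.

Then $K$ satisfies (T), and it satisfies $(\mathrm H_\kappa)$ for every $\kappa>\mu/(2M_0)$.

### 5.1. The Graph of the Normal Cone Map

The hypotheses of Theorem 5.1 are in force in Sections 5.1 and 5.2. Let
$$\Gamma=\operatorname{cl}\{(y,v)\mid y\in\mathcal K,\ v\in N(y)\}\subset\mathcal K\times\mathbb R^n.$$
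If $(y,v)\in\Gamma$, then $(y,sv)\in\Gamma$ for all $s\ge0$.

**Lemma 5.1.** Let $(y,v)\in\Gamma$, and let $F$ be a test map with $\max_{B(y,\rho)}\|F\|<M$. Then
$$\min\{d(y,\mathrm{Sol}),\rho\}\le\sqrt{\theta/(2c)}\ \|F(y)+v\|.$$

**Proof.** Take $(y_k,v_k)\to(y,v)$ with $y_k\in\mathcal K$ and $v_k\in N(y_k)$. For large $k$, the map $F$ is admissible at $y_k$. Combine (7) with (3) at $y_k$ and pass to the limit. ∎

The next proof destroys a regularity estimate by a linear perturbation. This idea comes from the radius theorem of Dontchev, Lewis and Rockafellar [19]. Here the perturbation must also be strongly monotone and respect the bound $M$.

**Lemma 5.2.** Let $(y,v)\in\Gamma$ with $\|v\|<M_0$. Suppose that $a,b\in\mathbb R^n$ satisfy
$$\langle a,y'-y\rangle+\langle b,v'-v\rangle\le o(\|y'-y\|+\|v'-v\|)\tag{10}$$
as $(y',v')\to(y,v)$ in $\Gamma$. Then $\langle a,b\rangle\le\mu\|b\|^2$.

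**Proof.** Suppose not. Then $b\ne0$ and $\gamma:=\langle a,b\rangle/\|b\|^2>\mu$. The matrix
$$A=\gamma I+\frac{ba^{\mathsf T}-ab^{\mathsf T}}{\|b\|^2}$$
has symmetric part $\gamma I$ and satisfies $A^{\mathsf T}b=a$.

Fix $M_1\in(\|v\|,M_0)$. On a small ball around $y$, the affine map $u\mapsto-v+(A-\mu I)(u-y)$ is bounded by $M_1$. Its graph satisfies (4) for some $\varepsilon>0$, because $\gamma>\mu$. Let $G$ be an extension from this ball given by Lemma 2.2, and put
$$F_\eta(u)=\mu(u-y)+G(u)-\eta b.$$
For small $\eta>0$, Lemma 5.1 applies to $F_\eta$. Since $F_\eta(y)+v=-\eta b$, there is a solution $y_\eta$ with $\|y_\eta-y\|=O(\eta)$. For small $\eta$ it lies in the ball where $G$ is affine. Therefore
$$v_\eta:=-F_\eta(y_\eta)=v-A(y_\eta-y)+\eta b\in N(y_\eta),$$
and $\|v_\eta-v\|=O(\eta)$. But
$$\langle a,y_\eta-y\rangle+\langle b,v_\eta-v\rangle=\eta\|b\|^2,$$
which contradicts (10). ∎

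We now turn this infinitesimal statement into one about pairs of points, using a shifted version of Minty's coordinates [20].

**Lemma 5.3.** Let $0<\sigma\le1/(2\mu)$, $(y_0,v_0)\in\Gamma$, $z\in\mathbb R^n$ and $\ell=\|z-y_0-\sigma v_0\|$. If $\|v_0\|+2\ell/\sigma<M_0$, then there is $(y,v)\in\Gamma$ such that
$$y+\sigma v=z,\qquad\|v\|<M_0,\qquad\langle v-v_0,y-y_0\rangle\ge-\mu\|y-y_0\|^2.$$

**Proof.** Put $k=1-2\sigma\mu\in[0,1)$, and use the invertible linear change of variables
$$p=y+\sigma v,\qquad q=ky-\sigma v,\qquad\text{for which}\quad\sigma v=\frac{kp-q}{1+k}.$$
Let $(p_0,q_0)$ correspond to $(y_0,v_0)$. For $\varepsilon>0$, the coercive function
$$\Psi=\|p-z\|+\sqrt{\|q-q_0\|^2+\varepsilon^2}$$
attains its minimum on $\Gamma$. Comparison with $(p_0,q_0)$ shows that the minimum is at most $\ell+\varepsilon$. At a minimizer, $\|p-p_0\|$ and $\|q-q_0\|$ are thus at most $2\ell+\varepsilon$. Hence, for small $\varepsilon$,
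$$\|v\|\le\|v_0\|+(2\ell+\varepsilon)/\sigma<M_0.$$

Suppose that $p\ne z$ at this minimizer. Then $\Psi$ is differentiable there. Its negative gradient $(\xi,\zeta)$ in the variables $(p,q)$ satisfies $\|\xi\|=1>\|\zeta\|$. In the variables $(y,v)$, the negative gradient is
$$a=\xi+k\zeta,\qquad b=\sigma(\xi-\zeta),$$
and minimality gives (10). However,
$$\langle a,b\rangle-\mu\|b\|^2=\sigma(1-\sigma\mu)(\|\xi\|^2-\|\zeta\|^2)>0,$$
contrary to Lemma 5.2. So $p=z$ and $\|q-q_0\|\le\ell+\varepsilon$.

A cluster point of the minimizers as $\varepsilon\to0$ lies in $\Gamma$ and satisfies $p=z$, $\|v\|<M_0$ and $\|q-q_0\|\le\ell=\|p-p_0\|$. The conclusion follows from the identity
$$\|p-p_0\|^2-\|q-q_0\|^2=4\sigma(1-\sigma\mu)\big(\langle v-v_0,y-y_0\rangle+\mu\|y-y_0\|^2\big).\qquad∎$$

### 5.2. Proof of Theorem 5.1

Fix $\kappa>\mu/(2M_0)$.

*Step 1. A rough form of (8).* Choose $\sigma\in(0,1/(2\mu)]$ with $\sigma M_0<r_0$. Put
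$$M_*=M_0/6,\qquad\delta_0=\sigma M_*,\qquad\kappa_0=\mu/M_*.$$
We claim that
$$\langle v,x-y\rangle\le\kappa_0\|v\|\,\|x-y\|^2,\qquad(y,v)\in\Gamma,\ x\in\mathcal K,\ \|x-y\|\le\delta_0.\tag{11}$$
By homogeneity, assume $\|v\|=M_*$. Apply Lemma 5.3 to $(y,v)$ and $z=x$. This is allowed because $\ell\le2\sigma M_*$ and $5M_*<M_0$. We obtain $(y',v')\in\Gamma$ with
$$x-y'=\sigma v',\qquad\|v'\|<M_0,\qquad\langle v'-v,y'-y\rangle\ge-\mu\|y'-y\|^2.$$
For $F(u)=\mu(u-x)$ we have $(y',-F(y'))\in\Gamma$, and $\|F\|\le\mu\rho+M_0/2<M$ on $B(y',\rho)$. By Lemma 5.1, $y'$ is a limit of solutions of this problem. Since $\|y'-x\|<r_0$, property (U) forces $y'=x$, and then $v'=0$. This proves (11).

Using (11) twice, for $(y,v),(y',v')\in\Gamma$ with $\|y-y'\|\le\delta_0$ we get
$$\|(y+v)-(y'+v')\|\ge\big(1-\kappa_0\|v\|-\kappa_0\|v'\|\big)\|y-y'\|.\tag{12}$$

*Step 2. Tangency.* Let $y$ be a nearest point of $\mathcal K$ to $z_0\ne y$. It is also a nearest point to $z=y+s(z_0-y)$ for $0<s\le1$. For small $s$, apply Lemma 5.1 at $(y,0)$ to $F(u)=\mu(u-z)$. This gives $y'\in\mathcal K$ with $z-y'\in N(y')$ and $\|y'-y\|=O(s)$. From $\|z-y\|\le\|z-y'\|$ and (11),
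$$\tfrac12\|y-y'\|^2\le\langle z-y',y-y'\rangle\le\kappa_0\|z-y'\|\,\|y-y'\|^2.$$
Since $\|z-y'\|=O(s)$, we have $y'=y$ for small $s$. Hence $z_0-y\in N(y)$, which is (T).

*Step 3. The sharp constant for neighbouring normals.* Fix $M_1\in(0,M_0)$ with $\mu/(2M_1)<\kappa$. Choose $\sigma_1\in(0,1/(2\mu)]$ with $2\sigma_1M_0<\min\{\delta_0,1/\kappa_0\}$.

The map $(y,v)\mapsto y+\sigma_1v$ is injective on $\Gamma\cap\{\|v\|<M_0\}$. Indeed, two points with the same image satisfy $\|y-y'\|\le\delta_0$, so (12) applies to $(y,\sigma_1v)$ and $(y',\sigma_1v')$.

Let $(y,e),(y',e')\in\Gamma$ with $\|e\|=\|e'\|=1$. If $\|y-y'\|+\|e-e'\|$ is below a fixed positive threshold, Lemma 5.3 applies with $\sigma_1$ to $(y,M_1e)$ and $z=y'+\sigma_1M_1e'$. By injectivity, the point it produces is $(y',M_1e')$. Hence, for such pairs,
$$\langle e-e',y-y'\rangle\ge-\frac\mu{M_1}\|y-y'\|^2.\tag{13}$$

*Step 4. Chords stay close to $\mathcal K$.* Choose $\delta_1\in(0,\delta_0/3]$ so small that $2\kappa_0\delta_1<1$ and
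$$\kappa_1:=\frac{\mu}{2M_1(1-2\kappa_0\delta_1)^2}<\kappa.$$
Let $x,y\in\mathcal K$ with $r=\|x-y\|\le\delta_1$. For $s\in[0,1]$, put $z_s=x+s(y-x)$. Let $y_s$ be a nearest point of $\mathcal K$ to $z_s$, and let $\omega(s)=\|z_s-y_s\|\le sr$.

We have $\|y_s-y_{s'}\|\le3r\le\delta_0$, and $(y_s,z_s-y_s)\in\Gamma$ by (T). So (12) shows that $y_s$ is unique and that
$$\|y_s-y_{s'}\|\le\frac{r|s-s'|}{1-2\kappa_0\delta_1}.\tag{14}$$
Where $\omega(s)>0$, put $e_s=(z_s-y_s)/\omega(s)$. The continuity of $y_s$ and the inequalities
$$\|z_{s'}-y_{s'}\|-\|z_s-y_{s'}\|\le\omega(s')-\omega(s)\le\|z_{s'}-y_s\|-\|z_s-y_s\|$$
show that $\omega'(s)=\langle e_s,y-x\rangle$ there. For $s,s'$ close to a point where $\omega>0$, (13) and (14) give
$$\begin{aligned}(\omega'(s)-\omega'(s'))(s-s')&=\langle e_s-e_{s'},y_s-y_{s'}\rangle+(\omega(s)+\omega(s'))(1-\langle e_s,e_{s'}\rangle)\\&\ge-2\kappa_1r^2(s-s')^2.\end{aligned}$$
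Thus $\omega(s)+\kappa_1r^2s^2$ is convex on each component $(s_1,s_2)$ of $\{\omega>0\}$. Since $\omega$ vanishes at the endpoints, $\omega(s)\le\kappa_1r^2(s-s_1)(s_2-s)$ on that component. Therefore
$$\omega(s)\le\kappa_1sr^2,\qquad0\le s\le1.\tag{15}$$

*Step 5. A rough chord condition.* Put $t_0=\min\{1,c/\mu\}$ and $\delta_2=\min\{\rho,\delta_0/2\}$, so that $\mu\delta_2\le M_*/4$. We claim that
$$D_{t_0}(x,y)\le2t_0\kappa_0\|x-y\|^2,\qquad x,y\in\mathcal K,\ \|x-y\|\le\delta_2.\tag{16}$$
Suppose that this fails for some $x,y$, and let $r=\|x-y\|$. Lemma 2.3 gives a test map with
$$F(y)=0,\qquad\|F(u)\|\le M_*/2+\mu\|u-y\|,\qquad g_\theta(x)<cr^2.$$
It is admissible at $x$, because $M_*/2+\mu r+\mu\rho<M$. Since $r\le\rho$, (7) provides a solution $y'$ with $\|y'-x\|<r$. Then $0<\|y'-y\|<2r\le\delta_0$ and $\|F(y')\|<M_*$. Strong monotonicity and (11) now give
$$\mu\|y-y'\|^2\le\langle-F(y'),y-y'\rangle\le\kappa_0\|F(y')\|\,\|y-y'\|^2<\mu\|y-y'\|^2.$$
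This contradiction proves (16).

*Step 6. Conclusion.* Choose $s\in(0,1]$ with $\kappa_1+8\kappa_0s\le\kappa$. Put $t=t_0s$ and $\delta=\min\{\delta_1,\delta_2/2\}$. Let $x,y\in\mathcal K$ with $r=\|x-y\|\le\delta$, and let $y_s$ be as in Step 4. Then $\|y_s-x\|\le2sr\le\delta_2$. By (15) and (16),
$$D_t(x,y)\le t_0\,\omega(s)+D_{t_0}(x,y_s)\le t_0s(\kappa_1+8\kappa_0s)r^2\le t\kappa r^2.$$
This is $(\mathrm H_\kappa)$. ∎

### 5.3. The Characterization

**Theorem 5.2.** Let $K$ have closed convex values and a nonempty closed set of fixed points. Let $\theta\in(0,\infty)$ and $R\in(0,\infty]$. The following are equivalent.

1) $K$ has property (U), and whenever $M/\mu<R$ it has a uniform error bound for $(\mu,M,\rho)$ for all sufficiently small $\rho$.

2) Statement 1) holds with (7) required only for scalar, single-valued Lipschitz operators.

3) $K$ satisfies (T), and it satisfies $(\mathrm H_\kappa)$ for every $\kappa>1/(2R)$.

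**Proof.** Clearly 1) implies 2).

Assume 2), and let $\kappa>1/(2R)$. Choose $\mu,M$ with $1/(2\kappa)<M/\mu<R$. Then $\kappa>\mu/(2(M-\mu\rho))$ for small $\rho$, and Theorem 5.1 gives 3).

Assume 3). Property (U) follows from (8). If $M/\mu<R$, choose $\kappa$ with $1/(2R)<\kappa<\mu/(2M)$ and apply Theorem 4.1. ∎

## 6. Contractions and Smooth Constraints

### 6.1. Contractions

A map $K$ with nonempty values is a *Hausdorff contraction* if, for some $L<1$,
$$d(u,K(x'))\le L\|x-x'\|,\qquad\forall x,x'\in\mathbb R^n,\ u\in K(x).$$
This includes all maps whose projections satisfy $\|P_{K(x)}z-P_{K(x')}z\|\le L\|x-x'\|$ for all $z$, with $L<1$, as in [6].

**Corollary 6.1.** Let $K$ be a Hausdorff contraction with closed convex values, and let $\theta<\infty$ and $R\in(0,\infty]$. The following are equivalent.

1) Whenever $M/\mu<R$, the map $K$ has a uniform error bound for $(\mu,M,\rho)$ for all sufficiently small $\rho$.

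2) $K$ satisfies $(\mathrm H_\kappa)$ for every $\kappa>1/(2R)$.

**Proof.** The function $x\mapsto d(x,K(x))$ is continuous, so $\mathcal K$ is closed. If $x,y\in\mathcal K$ and $x-y\in N(y)$, then $\|x-y\|=d(x,K(y))\le L\|x-y\|$. Hence (U) holds. By Theorem 5.2, it remains to show that $(\mathrm H_\kappa)$ implies (T).

Choose $\varepsilon\in(0,\delta]$ with $4\kappa\varepsilon<1$. Let $y$ be a nearest point of $\mathcal K$ to $z$. Moving $z$ towards $y$, we may assume $\|z-y\|\le\varepsilon$. For $u\in B:=B(y,\varepsilon)$, the set $K(u)$ meets the interior of $B$. So $K(u)\cap B$, and the projection of $z$ onto it, depend continuously on $u$ ([21], Chapter 4).

By Brouwer's theorem, some $u\in B$ equals this projection. Then $u\in\mathcal K$, and the sum rule for normal cones gives $a\ge0$ such that
$$v=z-u-a(u-y)\in N(u).$$
Using $\|z-y\|\le\|z-u\|$ and (8), we obtain
$$(\tfrac12+a)\|u-y\|^2\le\langle v,y-u\rangle\le\kappa\varepsilon(2+a)\|u-y\|^2.$$
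Hence $u=y$ and $z-y\in N(y)$. ∎

### 6.2. Smooth Constraints

Let
$$K(x)=\{u\mid\psi_j(x,u)\le0,\ j=1,\dots,k\},$$
where each $\psi_j$ is of class $C^2$ and convex in $u$. Put $\varphi_j(x)=\psi_j(x,x)$ and $n_j(x)=\nabla_u\psi_j(x,x)$.

**Proposition 6.1.** Assume that

1) $\mathcal K$ is compact;

2) for each $x\in\mathcal K$ there is $\hat u$ with $\psi_j(x,\hat u)<0$ for all $j$.

Then (T) holds, and $(\mathrm H_\kappa)$ holds for some $\kappa$, provided that for all $j$ and all $x$ in a neighbourhood of $\mathcal K$,
$$\varphi_j(x)=0\ \Longrightarrow\ n_j(x)\text{ is a positive multiple of }\nabla\varphi_j(x).\tag{17}$$
Conversely, suppose that $k=1$, $\theta<\infty$ and $\langle n_1,\nabla\varphi_1\rangle>0$ on $\{\varphi_1=0\}$. Then a uniform error bound for a single triple $(\mu,M,\rho)$ implies (17).

**Proof.** Assume (17). If $y\in\mathcal K$ and $\varphi_j(y)=0$, then 2) gives $\langle n_j(y),\hat u-y\rangle<0$, and hence $\langle\nabla\varphi_j(y),\hat u-y\rangle<0$. So the Mangasarian–Fromovitz condition holds for $\mathcal K=\{\varphi_j\le0\ \forall j\}$. If $y$ is a nearest point to $z$, the Karush–Kuhn–Tucker conditions and (17) express $z-y$ as a nonnegative combination of the active $n_j(y)$. These vectors lie in $N(y)$, which proves (T).

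Below, $C$ denotes constants independent of $x,y\in\mathcal K$. There is $\bar b\ge1$ such that, for each $x\in\mathcal K$ and each $j$,
$$\|n_j(x)-b\nabla\varphi_j(x)\|\le C|\varphi_j(x)|\qquad\text{for some }b\in[0,\bar b].$$
Indeed, $\nabla\varphi_j$ does not vanish near the compact set $\mathcal K\cap\{\varphi_j=0\}$. For $x$ near that set there is a zero of $\varphi_j$ within distance $C|\varphi_j(x)|$, and we take $b$ from (17) at this zero. On the rest of $\mathcal K$, $|\varphi_j|$ is bounded away from zero, and we take $b=0$.

Put $t=1/(2\bar b)$, $r=\|x-y\|$ and $w=x+t(y-x)$. Since $\varphi_j(x)\le0$ and $\varphi_j(y)\le0$, Taylor's formula gives, for small $r$,
$$\psi_j(x,w)\le\varphi_j(x)+tb\big(\varphi_j(y)-\varphi_j(x)\big)+Cr|\varphi_j(x)|+Cr^2\le Cr^2.$$
By compactness, $\hat u$ can be chosen in a fixed bounded set and with $\psi_j(x,\hat u)\le-\varepsilon$ for a fixed $\varepsilon>0$. For small $r$ and $s=Cr^2/\varepsilon$, convexity gives $(1-s)w+s\hat u\in K(x)$. Thus $D_t(x,y)=O(r^2)$ uniformly, which is the chord condition.

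For the converse, note that $N(y)=\{0\}$ where $\varphi_1(y)<0$, and $N(y)=\mathbb R_+n_1(y)$ where $\varphi_1(y)=0$. In the latter case $\varphi_1(y+sn_1(y))>0$ for small $s>0$, uniformly in $y$. So (U) holds, and Theorem 5.1 gives (T). Since $\varphi_1$ is $C^2$ with nonzero gradient at such a point $y$, this point is nearest in $\mathcal K$ to $y+s\nabla\varphi_1(y)$ for small $s>0$. Hence $\nabla\varphi_1(y)\in\mathbb R_+n_1(y)$, which is (17). ∎

**Remark 6.1.** If $\psi_j(x,u)=\psi_j(u,x)$, then $\nabla\varphi_j=2n_j$, as observed by Antipin [14]. So (17) holds. An example is
$$K(x)=\{u\mid\langle x,u\rangle\ge1,\ \|x\|^2+\|u\|^2\le8\},\qquad\mathcal K=\{1\le\|x\|\le2\}.$$
Radial displacements show that $K$ is not locally $\alpha$-Hölder with $\alpha>1$ at any boundary point of $\mathcal K$. The results of [4] apply through symmetry, but only on $K(x^*)$ and with $F^u$ strongly monotone. When $M/\mu$ and $\rho$ are small, Theorem 4.1 applies at every point of the nonconvex set $\mathcal K$, to separately strongly monotone operators.

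**Remark 6.2.** Fixed point symmetry alone does not give a uniform bound on all of $\mathcal K$. The map
$$K(x)=\{u\in\mathbb R^2\mid u_1+x_2\le0,\ x_1+u_2\le0\}$$
is fixed point symmetric. Here $\mathcal K=\{x_1+x_2\le0\}$, with $N=\mathbb R^2_+$ on the boundary and $N=\{0\}$ in the interior. Property (U) holds, but (8) fails along the boundary for $v=(1,0)$. By Theorem 5.1, there is no uniform error bound for any $(\mu,M,\rho)$ when $\theta<\infty$.

**Remark 6.3.** Let $K(x)=B(Ax,1)$, where $A$ is a matrix with $\|A\|<1$, and take $\psi_1(x,u)=\|u-Ax\|^2-1$. On the boundary of $\mathcal K$, the vector $w=(I-A)x$ runs over the unit sphere, and
$$n_1=2w,\qquad\nabla\varphi_1=2(I-A)^{\mathsf T}w.$$
Condition (17) says that every unit vector is an eigenvector of $A^{\mathsf T}$. By Proposition 6.1 and Theorem 4.1, for $\theta<\infty$ this map has a uniform error bound for some $(\mu,M,\rho)$ if and only if $A$ is a multiple of the identity. For any other $A$, however small, an error bound must use information beyond $\mu$ and $M$, such as the Lipschitz constant that appears in [5] [6] [7].

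## References

[1] Aussel, D., Correa, R. and Marechal, M. (2011) Gap Functions for Quasivariational Inequalities and Generalized Nash Equilibrium Problems. *Journal of Optimization Theory and Applications*, **151**, 474-488.

[2] Li, J. and Mastroeni, G. (2010) Vector Variational Inequalities Involving Set-Valued Mappings via Scalarization with Applications to Error Bounds for Gap Functions. *Journal of Optimization Theory and Applications*, **145**, 355-372.

[3] Charitha, C., Dutta, J. and Lalitha, C.S. (2015) Gap Functions for Vector Variational Inequalities. *Optimization*, **64**, 1499-1520.

[4] Gupta, R. and Mehra, A. (2017) Gap Functions and Error Bounds for Set-Valued Vector Quasi Variational Inequality Problems. *Applied Mathematics*, **8**, 1903-1917.

[5] Gupta, R. and Mehra, A. (2012) Gap Functions and Error Bounds for Quasi Variational Inequalities. *Journal of Global Optimization*, **53**, 737-748.

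[6] Nesterov, Y. and Scrimali, L. (2011) Solving Strongly Monotone Variational and Quasi-Variational Inequalities. *Discrete and Continuous Dynamical Systems*, **31**, 1383-1396.

[7] Wachsmuth, G. (2019) Elliptic Quasi-Variational Inequalities under a Smallness Assumption: Uniqueness, Differential Stability and Optimal Control. arXiv:1909.02934.

[8] Bigi, G. and Passacantando, M. (2016) Gap Functions for Quasi-Equilibria. *Journal of Global Optimization*, **66**, 791-810.

[9] Chang, S.-S., Salahuddin, Wang, L., Wang, G. and Ma, Z.L. (2020) Error Bounds for Mixed Set-Valued Vector Inverse Quasi-Variational Inequalities. *Journal of Inequalities and Applications*, **2020**, Article 160.

[10] Jardim, M., Sagastizábal, C. and Solodov, M. (2026) Solving Quasi-Variational Inequalities Using the Progressive Decoupling of Linkages. arXiv:2608.27694.

[11] Federer, H. (1959) Curvature Measures. *Transactions of the American Mathematical Society*, **93**, 418-491.

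[12] Poliquin, R.A., Rockafellar, R.T. and Thibault, L. (2000) Local Differentiability of Distance Functions. *Transactions of the American Mathematical Society*, **352**, 5231-5249.

[13] Bounkhel, M., Tadj, L. and Hamdi, A. (2003) Iterative Schemes to Solve Nonconvex Variational Problems. *Journal of Inequalities in Pure and Applied Mathematics*, **4**, Article 14.

[14] Antipin, A.S. (2000) Solution Methods for Variational Inequalities with Coupled Constraints. *Computational Mathematics and Mathematical Physics*, **40**, 1239-1254.

[15] Chieu, N.H., Lee, G.M., Mordukhovich, B.S. and Nghia, T.T.A. (2015) Coderivative Characterizations of Maximal Monotonicity for Set-Valued Mappings. arXiv:1501.00307.

[16] Debrunner, H. and Flor, P. (1964) Ein Erweiterungssatz für monotone Mengen. *Archiv der Mathematik*, **15**, 445-447.

[17] Huang, L.R. and Ng, K.F. (2005) Equivalent Optimization Formulations and Error Bounds for Variational Inequality Problems. *Journal of Optimization Theory and Applications*, **125**, 299-314.

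[18] Robinson, S.M. (1992) Normal Maps Induced by Linear Transformations. *Mathematics of Operations Research*, **17**, 691-714.

[19] Dontchev, A.L., Lewis, A.S. and Rockafellar, R.T. (2003) The Radius of Metric Regularity. *Transactions of the American Mathematical Society*, **355**, 493-517.

[20] Minty, G.J. (1962) Monotone (Nonlinear) Operators in Hilbert Space. *Duke Mathematical Journal*, **29**, 341-346.

[21] Rockafellar, R.T. and Wets, R.J.-B. (1998) *Variational Analysis*. Springer, Berlin.
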